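# Exponential lower bounds for cutting plane algorithms for the Economic Lot-Sizing problem with Start-up costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $(l,R,S)$-inequalities describe the convex hull of the economic lot-sizing problem with start-up costs, and a most violated one is found by solving a shortest path problem for each period $l$. It is shown that the resulting cutting plane algorithm needs $2^{\Theta(T)}$ rounds in the worst case, where $T$ is the number of periods, even though no cut is deleted. The lower bound holds for a single item with positive costs and for every way of breaking ties. Any number of shortest path cuts may be added per round, provided that each has at least a prescribed positive fraction of the largest violation. A second construction removes this proviso for routines that break ties by a fixed default for each period. It also shows that the usual algorithm with $(l,S)$-inequalities, for the problem without start-ups, needs $\Theta(2^T)$ rounds in the worst case. Both constructions use exponentially large numbers of polynomial encoding length.

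**Key words:** Economic Lot-Sizing, Start-up Costs, Cutting Plane Algorithm, Lower Bound.

**AMS Subject classification:** 90B, 90C.

## 1 Introduction

A complete linear description with a polynomial separation algorithm allows optimization in polynomial time by the ellipsoid method [6]. In computations the inequalities are used differently: one solves a linear program, adds inequalities violated by its solution, and repeats. Lot-sizing is a standard application of this cutting plane algorithm. Barany et al. [1, 2] described the convex hull of the economic lot-sizing problem (ELS) by the $(l,S)$-inequalities and used them as cuts. Many extensions are treated by Pochet and Wolsey [13].

For the problem with start-up costs (ELSS), Wolsey [14] gave a first class of strong inequalities. Van Hoesel, Wagelmans and Wolsey [8] enlarged it to the $(l,R,S)$-inequalities and proved that these give the convex hull. They find a most violated inequality in $O(T^3)$ time, by one shortest path computation for each $l$. They also prove that a plant location formulation of polynomial size is tight, and they ask which of the two formulations is preferable in computations.

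We consider the worst-case side of this question. The complete description and the polynomial separation algorithm of [8] do not extend to a polynomial bound on the number of rounds. We prove two lower bounds.

* Fix $0<\delta\le1$. Suppose that every cut is most violated among those with the same $l$, and has at least $\delta$ times the largest violation of its round. Then, for even $T\ge4$, some instance requires $2^{T/2-1}-1$ rounds, however ties are broken. The case $\delta=1$ covers the routine of [8]. The instance has polynomial size even if $\delta=2^{-T}$.
* Suppose that ties between $t\in S$ and $t\notin S$ are settled by a fixed default for each period. Then some instance requires $2^{T-2}$ rounds, even if every round adds a most violated inequality for every $l$ that has a violated one.

In both cases only an exponentially small part of the integrality gap is closed during these rounds. By contrast, ELSS can be solved in $O(T\log T)$ time [7], or by one linear program in the plant location variables.

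Dadush et al. [4] note the lack of general convergence guarantees for the cutting plane algorithm. An exponential example for Kelley's method [9] is given by Nesterov [12, Section 3.3.2], but it uses a nonlinear convex problem designed for the purpose. Chandrasekaran et al. [3] obtain polynomial convergence for perfect matchings by special rules for adding and dropping cuts. The closest result on lot-sizing is that of Dey and Shah [5], who show that branch-and-bound trees for ELS can have exponential size. Their bound concerns branching on the weak formulation. We know of no earlier superpolynomial bound for the cutting plane algorithm on ELS or ELSS. The general plan of making an algorithm run twice through a smaller instance goes back to Klee and Minty [10].

Section 2 gives the formulation and the algorithm. The first lower bound is proved in section 3 and the second in section 4. Section 5 discusses what remains open.

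## 2 Formulation of ELSS: the cutting plane algorithm

Period $t$ has demand $d_t\ge0$, unit production cost $c_t$, set-up cost $f_t$ and start-up cost $g_t$. The corresponding variables are $x_t$, $y_t$ and $z_t$. We write $d_{s,t}=d_s+\dots+d_t$ and $N_l=\{1,\dots,l\}$. The model is

$$
\begin{aligned}
\text{(ELSS)}\quad\min\ &\sum_{t=1}^T(c_tx_t+f_ty_t+g_tz_t)&&&&(1)\\
\text{s.t. }&x_1+\dots+x_T=d_{1,T}&&&&(2)\\
&x_1+\dots+x_t\ge d_{1,t}&&(1\le t<T)&&(3)\\
&y_t\le y_{t-1}+z_t\quad(y_0=0)&&(1\le t\le T)&&(4)\\
&0\le x_t\le d_{t,T}\,y_t&&(1\le t\le T)&&(5)\\
&y_t,z_t\in\{0,1\}&&(1\le t\le T).&&(6)
\end{aligned}
$$

Let $P_0$ be the polytope obtained by relaxing (6) to $0\le y_t,z_t\le1$.

Let $R\subseteq S\subseteq N_l$, where $\min S\in R$ if $S\neq\emptyset$. For $t\in S\setminus R$, let $p(t)$ be the predecessor of $t$ in $S$. The $(l,R,S)$-inequality is

$$
\sum_{t\in N_l\setminus S}x_t+\sum_{t\in R}d_{t,l}\,y_t+\sum_{t\in S\setminus R}d_{t,l}\,(z_{p(t)+1}+\dots+z_t)\ \ge\ d_{1,l}.\tag{7}
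$$

Each period of $N_l$ contributes one *term* to the left-hand side. The *slack* is the left-hand side minus the right-hand side, and the *violation* is minus the slack. An inequality is *$l$-maximal* at a point if no inequality with the same $l$ has a larger violation there. These are the inequalities that correspond to shortest paths in [8].

**The cutting plane algorithm.** Start with $P_0$. Compute an optimal solution of the current linear program. If it satisfies all inequalities (7), stop. Otherwise add one or more violated inequalities (7) and repeat.

A *round* is an iteration in which inequalities are added. There are $O(3^T)$ inequalities, so there are $O(3^T)$ rounds. By [8], the final value is the optimal value of ELSS. For any given costs, $3T$ of the inequalities would suffice, namely those in an optimal basis of the complete linear program.

For given $R$ and $S$, put

$$
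\omega_\tau=\sum_{t\in R\cap N_\tau}y_t+\sum_{t\in(S\setminus R)\cap N_\tau}(z_{p(t)+1}+\dots+z_t).
$$

The following decomposition by demand periods also underlies the treatment of the plant location model in [8].

**Lemma 1** *At a point of $P_0$, the slack of (7) equals*

$$
\sum_{t\in N_l\setminus S}x_t+\sum_{\tau=1}^l d_\tau(\omega_\tau-1).\tag{8}
$$

*Moreover, $\omega_\tau$ is nondecreasing in $\tau$, and $\omega_t\ge y_t$ for $t\in S$.*

**Proof** Expanding each $d_{t,l}$ and changing the order of summation gives (8). Monotonicity follows from $y,z\ge0$. For $t\in S$, let $r$ be the last element of $R\cap N_t$. Then $\omega_t\ge y_r+z_{r+1}+\dots+z_t\ge y_t$ by (4). $\square$

## 3 A lower bound for arbitrary tie-breaking

**Theorem 2** *Let $n\ge1$, $T=2n+2$ and $0<\delta\le1$. There is a $T$-period instance of ELSS with the following properties.*

1. *The demands are nonnegative integers and the costs are positive integers, with $c_1>\dots>c_T$. All have $O(T^3\log(4/\delta))$ bits.*
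2. *Every linear program that can occur in the algorithm has a unique optimal solution.*
3. *Suppose that every added inequality is $l$-maximal for its $l$, and has at least $\delta$ times the largest violation of its round. Then there are at least $2^n-1$ rounds. The linear programs of the first $2^n-1$ rounds close at most a fraction $2^{-T}$ of the gap between the optimal values over $P_0$ and of ELSS.*

The idea is as follows. The periods are grouped in blocks with rapidly increasing demands, so that the algorithm must deal with later blocks first. All cuts generated for them contain the start-up variables of an earlier block. When that block finally receives its own cut, the linear program responds by buying a start-up that it does not use. This makes the cuts generated in the meantime redundant, and the work on the later blocks begins again.

**Choice of the demands.** Let $\kappa=\lceil4/\delta\rceil\geq 4$. Block $0$ consists of period $b_0=1$. For $1\le j\le n$, block $j$ consists of the periods $a_j=2j$ and $b_j=2j+1$. Set

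$$
d_{a_j}=0,\qquad d_{b_j}=\kappa^j,\qquad d_T=\kappa^{n+2}.
$$

Define $D_j=d_{1,b_j}$, $D_{-1}=0$ and $\lambda_j=\kappa^j/d_{b_j,T}$. Then

$$
D_j<\tfrac43\kappa^j,\qquad D_n<\tfrac12d_T,\qquad 0<\lambda_0<\dots<\lambda_n<\tfrac1{16}.\tag{9}
$$

Since $d_{a_j}=0$, an inequality with $l=a_j\in S$ is identical to one with $l=b_{j-1}$, and every inequality with $l=b_{j-1}$ arises in this way. We always regard such an inequality as having $l=b_{j-1}$. This convention preserves $l$-maximality.

**Choice of the costs.** List the $3T$ variables as follows. First come $x_1,y_1,z_1$. Next, for $j=1,\dots,n$, come

$$
x_{a_j},\ x_{b_j},\ y_{b_j},\ z_{a_j},\ z_{b_j},\ y_{a_j}.
$$

Last come $x_T,y_T,z_T$. Give the $i$-th variable the cost $K^{3T-i}$, where

$$
\Delta=(3T)!\,d_{1,T}^{\,3T},\qquad K=2d_{1,T}\Delta^2 .
$$

Property 1 is immediate.

Consider a polytope defined by $P_0$ and some of the inequalities (7). By Cramer's rule, the coordinates of its vertices are rationals in $[0,d_{1,T}]$ with denominators at most $\Delta$. Suppose that two vertices first differ in a variable of cost $K^m$. That variable changes the objective by at least $K^m/\Delta^2=2d_{1,T}K^{m-1}$, and all later variables together change it by less. Hence the unique optimal solution is the lexicographically smallest feasible point. This proves property 2.

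As the feasible region only shrinks, we obtain the following observation.

$(*)$ *Let $v$ be the solution of some round. If a point that is feasible in a later round agrees with $v$ on an initial part of the list, then the solution of that later round also agrees with $v$ on this part.*

**Lean blocks.** Call block $j$ *lean* at a point if $x_{b_j}=\kappa^j$, $y_{b_j}=\lambda_j$ and, when $j\ge1$, $x_{a_j}=0$.

**Lemma 3** *Suppose that blocks $0,\dots,j$ are lean at the current solution. Then the algorithm does not stop, and every inequality added has violation greater than $D_{j-1}$. In particular, it has $l\ge b_j$. If $j\ge1$, some inequality with $l=b_j$ has violation greater than $\kappa^j$.*

**Proof** Take $l=b_j$ and $R=S=\{b_0,\dots,b_j\}$. For $j=0$ this inequality reads $y_1\ge1$. It is violated, and the claims follow.

For $j\ge1$ its left-hand side is

$$
\sum_{i=0}^jd_{b_i,b_j}\lambda_i\le D_j^2/d_T<2\kappa^{j-2}<\kappa^{j-1}.
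$$

Its violation therefore exceeds $D_j-\kappa^{j-1}\ge\kappa^j$. So every added inequality has violation greater than $\delta\kappa^j\ge4\kappa^{j-1}>D_{j-1}$. An inequality with $l<b_j$ has right-hand side at most $D_{j-1}$, and thus cannot be added. $\square$

**Phases.** Call a round with solution $v$ *$j$-free* if

(a) blocks $0,\dots,j$ are lean at $v$, and

(b) every point of $P_0$ that agrees with $v$ on all variables of these blocks satisfies all inequalities added in earlier rounds.

The *$j$-phase* starting at such a round lasts up to and including the first round in which an inequality with $l=b_j$ is added.

**Lemma 4** *Let $0\le j\le n-1$. Throughout a $j$-phase, the variables of blocks $0,\dots,j$ keep their values. The algorithm does not stop before the phase is completed.*

**Proof** Let $v$ be the first solution of the phase. Write $a=a_{j+1}$, $b=b_{j+1}$ and $W=d_{b,T}$. Define a point $u$ that agrees with $v$ on blocks $0,\dots,j$ and has

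$$
x_a=x_b=W/2,\qquad x_t=0\quad(t>b),\qquad y_t=z_t=1\quad(t\ge a).\tag{10}
$$

Then $u\in P_0$, and by (b) it is feasible in the first round of the phase.

Suppose that $u$ is feasible in some round of the phase. By $(*)$, the solution of that round agrees with $v$ on blocks $0,\dots,j$, so Lemma 3 applies. We show that $u$ satisfies every inequality with $l>b_j$ that is added in this round. At $u$, the term of any $t\in S$ with $t\ge a$ is at least $d_{t,l}$.

**Case 1:** $l<T$, and $a$ or $b$ belongs to $N_l\setminus S$.

The left-hand side is at least $W/2\ge d_T/2>D_n\ge d_{1,l}$.

**Case 2:** $l<T$, and neither $a$ nor $b$ belongs to $N_l\setminus S$.

Our convention excludes $l=a$, so $a,b\in S$. The left-hand side is at least $2d_{b,l}\ge d_{b,l}+D_j=d_{1,l}$.

**Case 3:** $l=T$, and $S$ contains a period $s\ge a$.

The term of each $t\ge a$ is at least $x_t$, and the term of $s$ exceeds $x_s$ by at least $d_T/2$. The left-hand side is at least $W+d_T/2>W+D_j=d_{1,T}$.

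**Case 4:** $l=T$ and $S\subseteq N_{b_j}$.

Such an inequality is not added. Indeed, by (2), its violation at the current solution is $\sum_{t\in S}x_t$ minus the sum of the terms of $S$. If $b_j\notin S$, this is at most $D_{j-1}$. If $b_j\in S$, Lemma 1 shows that these terms sum to at least $d_{b_j,T}\,\omega_{b_j}\ge d_{b_j,T}\lambda_j=\kappa^j$. The violation is then at most $D_j-\kappa^j=D_{j-1}$. Lemma 3 excludes both possibilities.

By induction, $u$ stays feasible until an inequality with $l=b_j$ is added. By Lemma 3 the algorithm does not stop in the meantime. Since the number of rounds is finite, the phase is completed. $\square$

For $j\ge1$, call block $j$ *fresh* if it is lean and

$$
z_{a_j}=0,\qquad z_{b_j}=\lambda_j-\lambda_{j-1},\qquad y_{a_j}=\lambda_{j-1}.
$$

The next lemma explains why tie-breaking cannot help.

**Lemma 5** *Suppose that block $j-1$ is lean and block $j$ is fresh at a point of $P_0$. If $l\ge b_j$, then every $l$-maximal inequality has $b_j\in S\setminus R$ and $a_j\notin R$.*

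**Proof** Write $b'=b_{j-1}$, $a=a_j$ and $b=b_j$. These are three consecutive periods. If the conclusion fails, one of the following holds.

(i) $b\notin S$. The term of $b$ is $x_b=d_{b,T}\lambda_j\ge d_{b,l}\lambda_j$.

(ii) $b\in R$. The term of $b$ is $d_{b,l}\lambda_j$.

(iii) $a\in R$ and $b\in S\setminus R$. The terms of $a$ and $b$ sum to $d_{b,l}(y_a+z_b)=d_{b,l}\lambda_j$.

Consider instead

$$
S'=S\cup\{b',a,b\},\qquad R'=(R\setminus\{a,b\})\cup(\{b'\}\setminus S).
$$

The first element of $S'$ belongs to $R'$. The terms before $b'$ are unchanged. The term of $b'$ is either unchanged or changes from $x_{b'}$ to $d_{b',l}\lambda_{j-1}\le x_{b'}$. The terms after $b$ do not increase, because their sums of start-up variables can only become shorter.

The terms of $a$ and $b$ now sum to $d_{b,l}(\lambda_j-\lambda_{j-1})<d_{b,l}\lambda_j$. Thus the new inequality has a strictly larger violation, a contradiction. $\square$

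**Lemma 6** *Let $1\le j\le n-1$. Every $(j-1)$-phase contains two consecutive $j$-phases and at least one further round.*

**Proof** Let $v$ be the first solution of the $(j-1)$-phase, and write $a=a_j$, $b=b_j$.

*The first $j$-phase.* By (b), $v$ is lexicographically smallest among the points of $P_0$ with its values on blocks $0,\dots,j-1$. Minimize the variables of block $j$ in their listed order. Constraints (3) and (5) give $x_a=0$, $x_b=\kappa^j$ and $y_b=\lambda_j$. Next $z_a=0$. Now (4) gives $y_a\le\lambda_{j-1}$, so that $z_b=\lambda_j-\lambda_{j-1}$ and $y_a=\lambda_{j-1}$. These values are attained, since (10) extends them to a point of $P_0$.

Hence block $j$ is fresh at $v$, and the round is $j$-free. Let $\mathcal C$ be the set of inequalities added in the $j$-phase that starts here. By Lemmas 3, 4 and 5, each member of $\mathcal C$ has $l\ge b$, $b\in S\setminus R$ and $a\notin R$. The variables of block $j$ therefore enter it only through

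$$
d_{b,l}(z_a+z_b)\quad\text{and possibly }x_a.\tag{11}
$$

Let $e$ be the largest violation at $v$ of an inequality with $l=b$. Such inequalities involve only blocks $0,\dots,j$. The one added at the end of the phase is $l$-maximal, so its violation at $v$ is exactly $e$. By Lemma 3, $\kappa^j<e\le D_j$. It follows from (9) that

$$
\zeta=\lambda_j-\lambda_{j-1}+e/\kappa^j\quad\text{satisfies}\quad 1<\zeta<2.
$$

*The added inequalities become redundant.* Let $F$ be the set of points of $P_0$ that agree with $v$ on blocks $0,\dots,j-1$ and have

$$
x_a=0,\quad x_b=\kappa^j,\quad y_b=\lambda_j,\quad z_a=\zeta-1,\quad z_b=1,\quad y_a=0.
$$

This set is nonempty, again by (10). Take any $w\in F$. It satisfies the inequalities added before the $(j-1)$-phase, by (b).

For a member of $\mathcal C$, split the slack (8) into the contribution of the periods up to $b$ and that of the later periods. The first part is the slack of the $(b,R\cap N_b,S\cap N_b)$-inequality. At $v$ it is at least $-e$. Passing from $v$ to $w$ raises $z_a+z_b$ by $e/\kappa^j$, so by (11) this part rises by $e$ and becomes nonnegative. The second part is nonnegative at $w$, because $\omega_\tau\ge z_b=1$ for all $\tau\ge b$.

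Thus all of $F$ is feasible in the round following the first $j$-phase.

*The second $j$-phase.* By $(*)$, the solution of that round agrees with $v$ on all variables up to and including $y_b$. The member of $\mathcal C$ with $l=b$ then forces $z_a+z_b\ge\zeta$. As $z_b\le1$, we have $z_a\ge\zeta-1$. Comparison with a point of $F$ gives, in turn, $z_a=\zeta-1$, $z_b=1$ and $y_a=0$.

The solution therefore lies in $F$. The round is $j$-free, and a second $j$-phase starts. By Lemmas 3 and 4, neither $j$-phase adds an inequality with $l=b_{j-1}$. So the $(j-1)$-phase has at least one more round. $\square$

**Proof of Theorem 2** Only property 3 remains. The first solution has $x_1=1$ and $y_1=z_1=\lambda_0$, so the first round is $0$-free. Every $(n-1)$-phase has at least one round. By Lemma 6 and downward induction, every $j$-phase has at least $2^{n-j}-1$ rounds. In particular, the initial $0$-phase has at least $2^n-1$ rounds.

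During this phase $x_1,y_1,z_1$ do not change. The other variables contribute between $0$ and $2d_{1,T}K^{3T-4}\le K^{3T-3}$ to the objective. Hence the bound rises by at most $K^{3T-3}$.

Every solution of ELSS has $x_1\ge1$ and $y_1=z_1=1$. The initial gap is therefore at least $(1-\lambda_0)K^{3T-2}-K^{3T-3}\ge\frac12K^{3T-2}$. The fraction closed is at most $2/K\le2^{-T}$. $\square$

**NOTE.** The inequalities of Wolsey [14] are those with $t-1\in S$ for all $t\in S\setminus R$. This class contains the inequality used in Lemma 3, and it is closed under the exchange in Lemma 5 and the truncation in Lemma 6. Theorem 2 therefore also holds if separation is restricted to this class.

## 4 A lower bound without a threshold on the violation

Theorem 2 requires $\delta>0$. We now allow the algorithm to add an inequality for every $l$, however small its violation.

Fix the demands. An $l$-maximal inequality with $R=S$ has $t\in S$ if $x_t>d_{t,l}y_t$, and $t\notin S$ if $x_t<d_{t,l}y_t$. We say that a separation routine has *fixed defaults* if, for each $l$, there is a set $B_l\subseteq N_l$ such that any $(l,S,S)$-inequality it returns has

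$$
S=\{t\in N_l: x_t>d_{t,l}y_t\}\cup\{t\in B_l:x_t=d_{t,l}y_t\}.\tag{12}
$$

The sets $B_l$ may depend on the demands, but not on the costs or the round. No condition is placed on the number or choice of inequalities with $R\ne S$.

The following ways of choosing among the $l$-maximal inequalities all have fixed defaults:

* taking $|S|$ as small as possible, or as large as possible;
* tracing the shortest path of [8] backwards, with ties between predecessors settled by a fixed order of the nodes;
* minimizing the slack at a fixed reference point with $x_t\neq d_{t,l}y_t$ for all $t\le l$, in the manner of Magnanti and Wong [11].

**Theorem 7** *Let $T\ge2$ and $d=(0,\dots,0,1,4^{T-1})$. For every separation routine with fixed defaults, there are nonnegative integer costs of $O(T)$ bits for which the cutting plane algorithm takes at least $2^{T-2}$ rounds. In each of the first $2^{T-2}$ rounds, the value of the linear program is less than $2^{2-T}$ times the optimal value of ELSS. This holds for any choice of optimal solutions of the linear programs.*

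We choose the costs so that the linear programs count in binary. Put $n=T-1$ and $M=4^n$. For $t\le n$, define

$$
\xi_t=\frac{M}{M+1}\,x_t,\qquad \eta_t=y_t-\frac{x_t}{M+1},\qquad\text{and let}\qquad \alpha=1-\frac1M\sum_{t=1}^n\xi_t.
$$

For these periods, (5) says that $\xi_t,\eta_t\ge0$. The $(n,S,S)$-inequality becomes

$$
\sum_{t\in N_n\setminus S}\xi_t+\sum_{t\in S}\eta_t\ge\alpha .
$$

**Numbering of the inequalities.** Let $B=B_n$ if $B_n\ne N_n$, and $B=N_n\setminus\{1\}$ otherwise. Put $\beta=|B|\le n-1$. Give the periods of $N_n$ the *ranks* $0,\dots,n-1$, with the periods of $B$ first. For the period $t$ of rank $i$, write

$$
(u_i,\bar u_i)=\begin{cases}(\eta_t,\xi_t)&\text{if } i<\beta,\\(\xi_t,\eta_t)&\text{if } i\ge\beta.\end{cases}
$$

For $0\le h<2^n$, let $A(h)$ be the set of positions of the ones in the binary expansion of $h$. Let $S$ differ from $B$ exactly in the periods with rank in $A(h)$. The $(n,S,S)$-inequality is then

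$$
I_h:\qquad\sum_{i\notin A(h)}u_i+\sum_{i\in A(h)}\bar u_i\ \ge\ \alpha .
$$

Constraint (3) for $t=n$ corresponds to $S=\emptyset$. It is $I_{h_0}$, where $h_0=2^\beta-1$.

**Choice of the costs.** Take the objective

$$
\sum_{i=0}^{n-1}(2^iu_i+M\bar u_i).\tag{13}
$$

If $\gamma$ and $\varphi$ are the coefficients of $\xi_t$ and $\eta_t$, then $f_t=\varphi$ and $c_t=(\gamma M-\varphi)/(M+1)\ge0$. The start-up costs and the costs of period $T$ are zero. Multiplication by $M+1$ gives integer costs of $O(T)$ bits.

**Lemma 8** *Let $h_0<k<2^n$. Suppose that the $(n,S,S)$-inequalities in the current linear program are exactly $I_{h_0},\dots,I_{k-1}$. Put $m=|\{i\in A(k):i\ge\beta\}|$ and $\alpha_k=M/(M+m)$. Then every optimal solution has $u_i=\alpha_k$ for $i\in A(k)$, while all other $u_i$ and all $\bar u_i$ are zero.*

**Proof** We first show that these values are feasible. They give $\alpha=\alpha_k$. For $h<k$ we have $A(k)\not\subseteq A(h)$, so $I_h$ holds. Clearly $y_t\le1$ for $t\le n$. The total production in $N_n$ is $X=(M+1)(1-\alpha_k)\le M+1$, and $X\ge1$ by $I_{h_0}$.

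Set $x_T=M+1-X$, $y_T=1$ and $z_t=1$ for all $t$. This gives a point of $P_0$. It also satisfies any other inequality (7) that may have been added:

* if $l<n$, the right-hand side is zero;
* if $l=n$ and $R\ne S$, some term is at least $1=d_{1,n}$;
* if $l=T$, the term of each $t$ is at least $x_t$, and (2) applies.

The value of (13) at this point is $k\alpha_k$.

Now take any feasible solution. For $i\in A(k)$, obtain $h(i)$ from $k$ by changing bit $i$ to zero and all lower bits to one. The highest bit of $k$ is in position at least $\beta$, so $h_0\le h(i)<k$. Hence the slack $s_i$ of $I_{h(i)}$ is nonnegative.

Call the variables $u_i$ with $i\in A(k)$ *active*. Let $E$ be the sum of the slacks $s_i$, the inactive $u_q$, and all $\bar u_q$. The only active variable on the left of $I_{h(i)}$ is $u_i$. An inactive $u_q$ occurs there only if $q>i$.

Add the left-hand sides of the $I_{h(i)}$ with weights $2^i$. The sum equals $k\alpha+\sum_i2^is_i$. In it, an active $u_i$ has coefficient $2^i$, an inactive $u_q$ has coefficient at most $2^q-1$, and each $\bar u_q$ has coefficient at most $k\le M-1$. Thus the objective (13) is at least $k\alpha+E$.

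Each active variable satisfies $u_i\le\alpha+s_i$, so $\sum_t\xi_t\le m\alpha+E$. By the definition of $\alpha$, this gives $\alpha\ge\alpha_k-E/M$. The objective is therefore at least

$$
k\alpha_k+(1-k/M)E .
$$

Since $k<M$, an optimal solution has $E=0$. All active variables then equal $\alpha$, and the definition of $\alpha$ gives $\alpha=\alpha_k$. $\square$

**Proof of Theorem 7** Initially Lemma 8 applies with $k=h_0+1$. Whenever it applies, $I_k$ has violation $\alpha_k>0$, so the algorithm does not stop.

Suppose that the routine then returns an $(n,S,S)$-inequality. We have $x_t-d_{t,n}y_t=\xi_t-\eta_t$. By (12), $S$ differs from $B$ in every period with rank in $A(k)$. In the other periods there is a tie, so $S$ agrees with $B_n$ there.

In those periods $B_n$ also agrees with $B$. Indeed, if $B\ne B_n$, the one exceptional period has rank $\beta=n-1$, and this rank belongs to $A(k)$ for all $k>h_0$. Hence the returned inequality is $I_k$.

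It follows that $k$ increases by at most one per round. The number of rounds to which Lemma 8 applies is thus at least $2^n-2^\beta\ge2^{T-2}$. In each of them the value of (13) is $k\alpha_k<2^n$.

Finally, consider a solution of ELSS. If it has a set-up in a period of rank at least $\beta$, it costs at least $M$. Otherwise at least one unit is produced in periods of rank below $\beta$, so that $\sum_i\bar u_i\ge M/(M+1)\ge\frac12$. The optimal value is therefore at least $M/2$, and $2^n/(M/2)=2^{2-T}$. $\square$

The problem ELS is obtained by deleting $z$ and (4). Its $(l,S)$-inequalities are the inequalities (7) with $R=S$, and they are separated by inspection [2, 13].

**Corollary 9** *Consider the cutting plane algorithm for ELS that, in each round and for every $l$, adds the $(l,S)$-inequality with $S=\{t\le l:x_t>d_{t,l}y_t\}$ if it is violated. For $T\ge2$, its worst-case number of rounds is at least $2^{T-1}-1$ and less than $2^T$.*

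**Proof** The proof of Theorem 7 applies with $z$ omitted and $\beta=0$. It gives $2^n-1$ rounds. For the upper bound, the inequalities with $l=T$ follow from (2) and (5), and fewer than $2^T$ inequalities have $l<T$. $\square$

**EXAMPLE:** Take $T=4$ and $B=\emptyset$, and give period $t$ the rank $3-t$. After scaling the objective, the instance is

| $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $d_t$ | 0 | 0 | 1 | 64 |
| $c_t$ | 3 | 1 | 0 | 0 |
| $f_t$ | 65 | 65 | 65 | 0 |

The algorithm of Corollary 9 takes seven rounds. It generates every inequality with $l=3$ and $S\ne\emptyset$, in the order

$$
S=\{3\},\ \{2\},\ \{2,3\},\ \{1\},\ \{1,3\},\ \{1,2\},\ \{1,2,3\}.
$$

**NOTE.** The proof of Theorem 7 uses (12) only for $l=n$. Every $(n,S,S)$-inequality in the form (7) has exactly $n$ nonzero coefficients, all equal to one. The theorem therefore remains true if the routine maximizes the violation divided by the Euclidean norm of the coefficient vector, with ties again settled by fixed defaults.

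## 5 Concluding remarks

With most violated $(l,R,S)$-inequalities, the cutting plane algorithm for ELSS takes $2^{\Theta(T)}$ rounds in the worst case. Neither faster separation nor better tie-breaking changes this. The two tight formulations of [8] thus differ exponentially in the number of linear programs that must be solved, when the natural formulation is used in this way.

Both constructions use zero demands and exponentially large numbers, so they do not contradict the good computational record of lot-sizing cuts. Whether a superpolynomial lower bound holds for polynomially bounded data is open.

Our results also leave open the variant that adds a most violated inequality for every $l$, with no threshold, and breaks ties randomly or adaptively. Theorems 2 and 7 show that a polynomial bound for this variant would have to use both the cuts of very small violation and the freedom in breaking ties.

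## References

[1] I. Barany, T.J. Van Roy and L.A. Wolsey, Uncapacitated lot-sizing: the convex hull of solutions, *Mathematical Programming Study* 22 (1984), 32–43.

[2] I. Barany, T.J. Van Roy and L.A. Wolsey, Strong formulations for multi-item capacitated lot sizing, *Management Science* 30 (1984), 1255–1261.

[3] K. Chandrasekaran, L.A. Végh and S.S. Vempala, The cutting plane method is polynomial for perfect matchings, *Mathematics of Operations Research* 41 (2016), 23–48.

[4] D. Dadush, C. Hojny, S. Huiberts and S. Weltge, A simple method for convex optimization in the oracle model, arXiv:2011.08557.

[5] S.S. Dey and P. Shah, Lower bound on size of branch-and-bound trees for solving lot-sizing problem, arXiv:2112.03965.

[6] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[7] C.P.M. van Hoesel, A.P.M. Wagelmans and B. Moerman, Using geometric techniques to improve dynamic programming algorithms for the economic lot-sizing problem and extensions, *European Journal of Operational Research* 75 (1994), 312–331.

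[8] C.P.M. van Hoesel, A.P.M. Wagelmans and L.A. Wolsey, Polyhedral characterization of the economic lot-sizing problem with start-up costs, *SIAM Journal on Discrete Mathematics* 7 (1994), 141–151.

[9] J.E. Kelley, The cutting-plane method for solving convex programs, *Journal of the Society for Industrial and Applied Mathematics* 8 (1960), 703–712.

[10] V. Klee and G.J. Minty, How good is the simplex algorithm?, in: O. Shisha (ed.), *Inequalities III*, Academic Press, 1972, 159–175.

[11] T.L. Magnanti and R.T. Wong, Accelerating Benders decomposition: algorithmic enhancement and model selection criteria, *Operations Research* 29 (1981), 464–484.

[12] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[13] Y. Pochet and L.A. Wolsey, *Production Planning by Mixed Integer Programming*, Springer, 2006.

[14] L.A. Wolsey, Uncapacitated lot-sizing problems with start-up costs, *Operations Research* 37 (1989), 741–747.
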